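# Optimal designs for rational extensions of the inverse quadratic regression model

Claude

*Autonomous unpublished manuscript*

*Abstract:* The inverse quadratic model is the case $n=2$ of the rational regression model which has a denominator of degree $n$ and vanishes at zero and at infinity. For $n=2$ the local $D_1$-optimal design on the half line is known to be geometric. This paper determines all local $D_1$-optimal designs on the half line for every degree and every admissible denominator. The $2n-1$ support points are equally spaced on an explicit scale, and only two scalar equations have to be solved, whatever the degree. For restricted design spaces we characterize when an endpoint is a support point. Under a mild condition on the poles, the support on any interval consists of quantiles of a sum of harmonic measures, fixed by at most four equations. The same points are optimal for extrapolation and for estimating simple real poles.

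## 1. Introduction

A response which starts at zero, rises, and finally decays can be described by the rational model

$$
\mathbb E(Y|u)=\frac{uA(u)}{P(u)},\qquad P(u)=\theta_0+\theta_1u+\dots+\theta_nu^n,\quad u\ge0. \tag{1.1}
$$

Here $n\ge2$, the polynomial $A$ is monic of degree $n-2$, and the $2n-1$ free coefficients of $A$ and $P$ are unknown. For $n=2$ this is the inverse quadratic model [see Nelder (1966)]. If $\theta_n=0$ and $\theta_{n-1}>0$, the response saturates instead of decaying. A design for distinguishing these two shapes should estimate $\theta_n$ precisely, which is the $D_1$-optimality criterion.

Geometric $D$-optimal designs for $n=2$ were found by Cobby, Chapman and Pike (1986) and Haines (1992). Dette and Kiss (2009, Theorem 3.1) proved that the local $D_1$-optimal design on $[0,\infty)$ is also geometric. Its support is $\{r/\rho,\,r,\,r\rho\}$, where $\rho>1$ and

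$$
r=\sqrt{\theta_0/\theta_2},\qquad \rho+\rho^{-1}=2+\sqrt2\,(2+\gamma),\qquad \gamma=\theta_1/\sqrt{\theta_0\theta_2}. \tag{1.2}
$$

For a bounded design space their theorem gives sufficient conditions for an endpoint to belong to the support.

Less is known for rational models of higher degree. He, Studden and Sun (1996) and Dette and Melas (2011) bounded the number of support points, and Papp (2012) computed designs by semidefinite programming. Imhof and Studden (2001) and Dette, Melas and Pepelyshev (2004, Theorem 4.2) found explicit Chebyshev points for models with an intercept. Their formulas do not cover a response which is forced to vanish. The work closest to the present paper is Dette and Kiss (2012), where an invariance property halves the optimization problem if the denominator is palindromic.

We solve the problem without any symmetry assumption and with a number of unknowns which does not depend on $n$. Section 2 collects the necessary design theory. Section 3 gives the solution on the half line, of which (1.2) is the simplest case, and shows that uniqueness can fail for $n=4$. Section 4 treats arbitrary intervals and sharpens the theorem of Dette and Kiss (2009) also for $n=2$. Examples follow in Section 5.

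Several tools are classical. The link between $c$-optimality and equioscillation is due to Elfving (1952) and Kiefer and Wolfowitz (1965). Writing an extremal rational function as the cosine of a sum of angles goes back to Chebyshev, Markov and Bernstein [see Achieser (1956)]. The version with harmonic measures on several intervals can be found in Lukashov (2004). Forcing a zero by enlarging the interval is an idea of Schur (1919), used for polynomial designs by Dette, Melas and Shpilev (2020). The main new step is to show that two conditions of this type can be met for every denominator, although the endpoints of the "enlarged interval" need not be real.

## 2. Preliminaries

We assume that $\theta_n>0$, that $P>0$ on $[0,\infty)$, and that $A$ and $P$ are coprime. Put $m=2n-1$ and $p=P/\theta_n$, and let $z_1,\dots,z_n$ be the zeros of $P$. The design space is $\mathcal U=[s,t]$ with $0\le s<t\le\infty$, where $[s,\infty]$ stands for $[s,\infty)$. Observations are independent and normal with constant variance. A design $\xi$ is a probability measure on $\mathcal U$ with finite support. Its information matrix is $M(\xi)=\int ff^T\,d\xi$, where $f$ is the gradient of (1.1) with respect to the parameters.

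The derivative of (1.1) in the direction $(\dot A,\dot P)$, where $\deg\dot A\le n-3$ and $\deg \dot P\le n$, is $u(\dot AP-A\dot P)/P^2$. If it vanishes identically, then $A$ divides $\dot A$, so $\dot A=\dot P=0$. By a dimension count the components of $f$ form a basis of

$$
\mathcal V=\{g=uq/p^2:\ \deg q\le 2n-2\}.
$$

For $g=uq/p^2$ put $\ell_x(g)=q(x)$ if $x\in\mathbb R$, and let $\ell_\infty(g)$ be the coefficient of $u^{2n-2}$ in $q$. If $c$ represents $\ell_x$ in the basis $f$, the $c$-criterion is

$$
v_x(\xi)=c^TM^-(\xi)c=\sup\Big\{\ell_x(g)^2:\ g\in\mathcal V,\ \int g^2d\xi\le1\Big\},
$$

with the value $\infty$ if estimability fails [see Pukelsheim (1993)]. Since $\ell_\infty=-\dot\theta_n/\theta_n^2$, the $D_1$-criterion is $\theta_n^4v_\infty$. Up to constant factors, $v_x$ is the criterion for extrapolation to $x$ if $x>0$, for the initial slope if $x=0$, and for the location of the pole $x$ if $x$ is a simple real zero of $P$.

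We call $\phi\in\mathcal V$ a *Chebyshev function* on $\mathcal U$ if $|\phi|\le1$ on $\mathcal U$ and $\phi(u_k)=(-1)^k$ at some points $u_1<\dots<u_m$ of $\mathcal U$. Such a tuple is an *alternant*.

**Lemma 2.1.** *Let $\phi$ be a Chebyshev function with alternant $u_1,\dots,u_m$, and put $U=\prod_{k=1}^{n-1}(u-u_{2k})$.*

*(a) $\phi<0$ on $(0,u_1]\cup[u_m,\infty)$.*

*(b) There are $u_1'\in(0,u_1]$ and $u_m'\in[u_m,\infty)$ such that*

$$
p^2(1+\phi)=(u-u_1')(u-u_1)(u-u_m)(u-u_m')\prod_{k=2}^{n-1}(u-u_{2k-1})^2 .
$$

*Here $u_1'=u_1$ if $u_1>s$, and $u_m'=u_m$ if $u_m<t$.*

*(c) $p^2(1-\phi)=QU^2$, where $Q$ is a monic quadratic with $Q(0)>0$ and $Q\ge0$ on $[0,\infty)$.*

*(d) There are at most two alternants, and they have the same points of odd index. If $Q$ has no positive zero, which is always the case for $n=2$, there is only one.*

**Proof.** Write $\phi=uq/p^2$. The polynomial $q$ changes sign in each of the $2n-2$ intervals $(u_k,u_{k+1})$ and therefore has no other zeros. This gives (a).

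The polynomial $p^2(1+\phi)$ is monic of degree $2n$. It is positive at $0,u_2,u_4,\dots,u_{m-1}$ and near infinity, and it vanishes in each of the $n$ intervals between these points. Each interval therefore contains exactly two zeros, counted with multiplicity. A zero in the interior of $\mathcal U$ is double, because $1+\phi\ge0$ on $\mathcal U$. This proves (b).

The points $u_{2k}$ are interior points of $\mathcal U$, so they are at least double zeros of $1-\phi$. The remaining factor $Q$ is nonnegative on $[u_1,u_m]$. By (a) it is positive on $[0,u_1]\cup[u_m,\infty)$, which proves (c).

On $\mathcal U$, the equation $\phi=-1$ thus holds only at $u_1,u_3,\dots,u_m$. The equation $\phi=1$ holds only at the points $u_{2k}$ and at a possible double zero of $Q$. This gives (d), except for the claim about $n=2$.

Suppose that $n=2$ and $Q=(u-v)^2$ with $v\in(u_1,u_3)$. Then $V=(u-v)(u-u_2)$ satisfies $V^2=p^2(1-\phi)$ and $V(0)=p(0)$. Hence $p-V$ is a multiple of $u$, and evaluation at $u_2$ shows that the factor is positive. So $0<V(u_1)<p(u_1)$, contradicting $\phi(u_1)=-1$. $\Box$

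The next lemma is the classical duality argument, stated so that it describes all optimal designs.

**Lemma 2.2.** *There is exactly one Chebyshev function $\phi$ on $\mathcal U$. Let $x\in\mathbb R\cup\{\infty\}$ lie outside $[u_1,u_m]$. Then $\phi$ minimizes $\ell_x$ on the unit ball $\{g\in\mathcal V:\sup_{\mathcal U}|g|\le1\}$, and $\min_\xi v_x(\xi)=\ell_x(\phi)^2$. The minimizing designs are exactly the designs supported on an alternant with weights*

$$
w_k\ \propto\ \frac{P^2(u_k)}{u_k\,|x-u_k|\prod_{l\ne k}|u_k-u_l|} \tag{2.1}
$$

*and their mixtures. For $x=\infty$ the factor $|x-u_k|$ is omitted.*

**Proof.** Let $\phi$ minimize $\ell_\infty$ on the unit ball. The set $Z=\{u\in\mathcal U:|\phi(u)|=1\}$ is a nonempty compact subset of $(0,\infty)$. If $\phi$ had at most $2n-3$ sign changes on $Z$, some $g\in\mathcal V$ would satisfy $\ell_\infty(g)=0$ and $g\phi>0$ on $Z$. Then $\phi-\varepsilon g$ would have norm less than one for small $\varepsilon>0$, and rescaling would contradict minimality. So $\phi$ or $-\phi$ is a Chebyshev function.

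Now let $\phi$ be any Chebyshev function. Lagrange interpolation on an alternant gives

$$
\ell_x(g)=\sum_{k=1}^m\lambda_kg(u_k),\qquad \lambda_k=\frac{p^2(u_k)}{u_k}\prod_{l\ne k}\frac{x-u_l}{u_k-u_l},
$$

where the factors $x-u_l$ are omitted for $x=\infty$. The sign of $\lambda_k$ is $(-1)^{k+1}$. Hence $\ell_x(\phi)=-\Lambda$ with $\Lambda=\sum|\lambda_k|$, and $\phi$ is the only minimizer of $\ell_x$ on the unit ball. In particular $\phi$ is unique.

The choice $g=\phi$ shows that $v_x(\xi)\ge\Lambda^2$ for every design. The weights (2.1) equal $|\lambda_k|/\Lambda$, so the stated designs and their mixtures satisfy

$$
\ell_x(g)=-\Lambda\int g\phi\,d\xi\qquad(g\in\mathcal V). \tag{2.2}
$$

By the Cauchy–Schwarz inequality they attain the bound.

Conversely, let $\xi$ be optimal. The quadratic form $\Lambda^2\int g^2d\xi-\ell_x(g)^2$ is then nonnegative. Evaluation at $\phi$ shows that $\xi$ is supported on the finite set $Z\subset[u_1,u_m]$ and that the form vanishes at $\phi$. This implies (2.2).

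The nonnegative measures on $Z$ which satisfy the $m$ equations (2.2) have mass one and form a polytope. Its vertices have at most $m$ support points. They cannot have fewer, since some $g$ with $\ell_x(g)\ne0$ would then vanish on the support. For a vertex, (2.2) is therefore Lagrange's formula, and its signs show that the support is an alternant. $\Box$

All these criteria thus lead to the same support points, which do not depend on $A$. We state the results for the $D_1$-criterion; for the others only $x$ changes in (2.1).

## 3. Local $D_1$-optimal designs on the half line

Fix any factorization $p^2=G_1\cdots G_n$ into monic real quadratics, for example $G_j=(u-z_j)(u-\bar z_j)$. For $r>0$ and $\kappa\ge-1$ put $Q(u)=u^2+2\kappa ru+r^2$ and

$$
\mu_j=\sup_{u\ge0}\frac{Q(u)}{G_j(u)},\qquad
a_j=\arcsin\frac{r}{\sqrt{\mu_jG_j(0)}},\qquad
b_j=\arcsin\frac1{\sqrt{\mu_j}} .
$$

These are elementary functions of $(r,\kappa)$, because the critical points of $Q/G_j$ solve a quadratic equation. We also define

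$$
\Theta=\sum_{j=1}^n|\arg z_j|,\qquad \arg z_j\in(-\pi,\pi].
$$

Note that $\Theta\ge\pi$ if $P$ has a real zero, in particular if $n$ is odd. The same holds if $P$ has nonnegative coefficients, since $\operatorname{Im}P(z)\neq0$ for $0<|\arg z|<\pi/n$ in that case.

**Theorem 3.1.** *Consider model (1.1) on $\mathcal U=[0,\infty)$.*

*(i) The two equations*

$$
\sum_{j=1}^na_j=\frac\pi4,\qquad \sum_{j=1}^nb_j=\frac\pi4 \tag{3.1}
$$

*have a solution $(r,\kappa)$. For any solution define*

$$
\psi(u)=\sum_{j=1}^n\arccos\frac{\sqrt{G_j(0)}\,\cos a_j-u\cos b_j}{\sqrt{G_j(u)}} . \tag{3.2}
$$

*The local $D_1$-optimal designs are exactly the designs whose support points and weights satisfy*

$$
\psi(u_k)=\frac{k\pi}2,\qquad w_k\propto\frac{P^2(u_k)}{u_k\prod_{l\ne k}|u_k-u_l|},\qquad k=1,\dots,2n-1, \tag{3.3}
$$

*and their mixtures.*

*(ii) These points satisfy*

$$
u_1u_3\cdots u_{2n-1}=\theta_0/\theta_n, \tag{3.4}
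$$

*and the minimal value of the criterion is $4\theta_n^2\big(\theta_{n-1}+\theta_n(u_1+u_3+\dots+u_{2n-1})\big)^2$.*

*(iii) The numbers $\kappa-1$ and $\Theta-\pi/2$ have the same sign. If $\kappa>-1$, in particular if $n=2$ or $\Theta\ge\pi/2$, the solution of (3.1) and the optimal design are unique.*

**Proof.** Step (A) shows that a solution of (3.1) yields the optimal designs, step (B) constructs a solution, and step (C) proves (ii) and (iii). Throughout, $X_j(u)=\sqrt{G_j(0)}\cos a_j-u\cos b_j$.

**(A)** Assume (3.1). Then $0<a_j,b_j<\pi/2$, so the supremum $\mu_j$ is attained at a point of $(0,\infty)$. The quadratic $G_j-Q/\mu_j$ has a double zero there. Its constant term is $G_j(0)\cos^2a_j$ and its leading coefficient is $\cos^2b_j$. Therefore

$$
X_j^2+Q/\mu_j=G_j . \tag{3.5}
$$

Consequently the $j$th term of (3.2) is the argument, in $[0,\pi]$, of $X_j+i\sqrt{Q/\mu_j}$. Multiplication gives, for $u\geq 0$,

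$$
p\,e^{i\psi}=\prod_{j=1}^n\big(X_j+i\sqrt{Q/\mu_j}\big)=S_0+iU_0\sqrt Q, \tag{3.6}
$$

where $S_0$ and $U_0$ are real polynomials of degrees at most $n$ and $n-1$. Hence $\cos2\psi=(2S_0^2-p^2)/p^2$.

By (3.1) we have $\psi(0)=\pi/4$ and $\psi(\infty)=n\pi-\pi/4$. So $\cos2\psi$ vanishes at $0$ and at $\infty$, and it belongs to $\mathcal V$. By continuity, the smallest solutions of the equations $\psi=k\pi/2$, $k=1,\dots,m$, form an alternant. Thus $\cos2\psi$ is the Chebyshev function $\phi$.

By Lemma 2.1(b), each equation with odd $k$ has only one solution. For even $k$ it follows that $|\psi-k\pi/2|<\pi/2$ holds exactly on $(u_{k-1},u_{k+1})$. The alternants are therefore precisely the tuples in (3.3), and Lemma 2.2 applies.

**(B)** Let $\phi$ be the Chebyshev function on $[0,\infty)$. Choose an alternant, take $U$ and $Q$ from Lemma 2.1, and put $S=\prod_{k=1}^n(u-u_{2k-1})$. Then

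$$
p^2(1+\phi)=S^2,\qquad S^2+QU^2=2p^2. \tag{3.7}
$$

By Lemma 2.1(c), $Q=u^2+2\kappa ru+r^2$ with $r>0$ and $\kappa\ge-1$. We show that this pair solves (3.1).

Because the zeros of $S$ and $U$ are positive and interlace,

$$
R:=\frac SU=u-e_0-\sum_{k=1}^{n-1}\frac{e_k}{u-u_{2k}},\qquad e_1,\dots,e_{n-1}>0,\qquad R(0)<0 .
$$

Define

$$
L_j=R+G_j\sum_{k=1}^{n-1}\frac{e_k}{G_j(u_{2k})\,(u-u_{2k})}.
$$

The poles cancel, so $L_j$ is a linear polynomial. Its slope $1+\sum_ke_k/G_j(u_{2k})$ is positive and $L_j(0)<0$. Hence $L_j$ has a positive zero.

The following congruences hold in the ring of rational functions without poles at the zeros of $p$:

$$
L_j\equiv R\pmod{G_j},\qquad R^2\equiv-Q\pmod{p^2}. \tag{3.8}
$$

They show that $G_j$ divides the quadratic $L_j^2+Q$, so $L_j^2+Q=\mu G_j$ for a constant $\mu$. Since $L_j$ has a positive zero, $\mu=\sup_{u\ge0}Q/G_j=\mu_j$. Comparison of the constant and leading terms gives $L_j=-\sqrt{\mu_j}X_j$. Therefore (3.5) holds, $\psi$ is well defined by (3.2), and (3.6) is valid.

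Next divide by $y^2+Q$, as a polynomial in a new variable $y$:

$$
\prod_{j=1}^n(L_j+y)=S_1+U_1y+(y^2+Q)W(u,y). \tag{3.9}
$$

Here $\deg S_1\le n$ and $\deg U_1\le n-1$. Substituting $y=-R$ and using (3.8) together with $\prod G_j=p^2$, we obtain $S_1-U_1R\equiv0\pmod{p^2}$. So $p^2$ divides $S_1U-U_1S$. This polynomial has degree at most $2n-1$ and must vanish. As $S$ and $U$ are coprime, $(S_1,U_1)$ is a constant multiple of $(S,U)$.

Now substitute $y=-i\sqrt Q$ in (3.9). By (3.6), $pe^{i\psi}$ is a nonzero real constant times $S-iU\sqrt Q$. From (3.7) we get $\cos^2\psi=S^2/(2p^2)$, that is, $\cos2\psi=\phi$.

Thus $\psi$ equals an odd multiple of $\pi/2$ exactly at the $n$ zeros of $S$. Near such a zero $Q>0$ and $\cot\psi=-R/\sqrt Q$, so at the zero $\psi'=R'/\sqrt Q>0$. All $n$ crossings are therefore upward. Since $0\le\psi\le n\pi$, the levels crossed are $\pi/2,3\pi/2,\dots,n\pi-\pi/2$. Hence $\psi(0)\in[0,\pi/2]$ and $\psi(\infty)\in[n\pi-\pi/2,n\pi]$. Finally, $\phi(0)=\phi(\infty)=0$ forces $\psi(0)=\pi/4$ and $\psi(\infty)=n\pi-\pi/4$. These are the equations (3.1).

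**(C)** Evaluating $1+\phi=S^2/p^2$ at $0$ gives (3.4). Expansion at infinity gives

$$
\ell_\infty(\phi)=-2(\theta_{n-1}/\theta_n+u_1+u_3+\dots+u_m),
$$

and (ii) follows from Lemma 2.2.

Consider any solution of (3.1). The function $p\sin\psi=U_0\sqrt Q$ has opposite signs at consecutive points of odd index, so $U_0$ has exactly one zero between each such pair. Since $p^2(1-\phi)=2QU_0^2$, these zeros complete an alternant, and $Q$ is its quadratic from Lemma 2.1(c). Together with (B), this shows that the solutions of (3.1) are exactly the quadratics belonging to alternants. They do not depend on the factorization of $p^2$, and Lemma 2.1(d) gives uniqueness if $\kappa>-1$ or $n=2$.

We may therefore take $G_j=(u-z_j)(u-\bar z_j)$. Comparing linear coefficients in (3.5) and using $r/\mu_j=|z_j|\sin a_j\sin b_j$, we find

$$
(\kappa-1)\sin a_j\sin b_j=\cos(a_j+b_j)-\cos|\arg z_j| .
$$

So $\kappa-1$ has the sign of $|\arg z_j|-a_j-b_j$ for every $j$. Summation over $j$ completes the proof of (iii). $\Box$

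If all $G_j$ coincide, (3.1) can be solved by inspection.

**Corollary 3.1.** *Let $p^2=G^n$, where $G=u^2+\gamma ru+r^2$, $r>0$ and $\gamma>-2$. The local $D_1$-optimal design on $[0,\infty)$ is unique. Its support consists of $r$ and the points $r/\rho_k$ and $r\rho_k$, $k=1,\dots,n-1$, where*

$$
\rho_k+\frac1{\rho_k}=2+(2+\gamma)\,\frac{\cos^2\frac{k\pi}{2n}}{\cos^2\frac{\pi}{4n}-\cos^2\frac{k\pi}{2n}} .
$$

**Proof.** Let $Q$ be the monic multiple of

$$
G-\cos^2\tfrac\pi{4n}\,(r-u)^2=\sin^2\tfrac\pi{4n}\,(r-u)^2+(2+\gamma)ru .
$$

It is positive on $[0,\infty)$ and gives $a_j=b_j=\pi/(4n)$. The equation $\psi=k\pi/2$ becomes $(r-u)\cos\frac\pi{4n}=\sqrt{G(u)}\cos\frac{k\pi}{2n}$, and squaring gives the formula. $\Box$

For $n=2$ every denominator has this form, and (1.2) is recovered.

**Remark 3.1.** Uniqueness can fail. Let $P=D^2+u^2$ with $D=u^2-5u+1$, and put $\chi=\arg(D+iu)$. Then

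$$
\phi=-\sin4\chi=-4uD(D^2-u^2)/P^2
$$

belongs to $\mathcal V$. Since $\cot\chi=u+u^{-1}-5$ has the minimum $-3<\cot(7\pi/8)$, the angle $\chi$ rises from $0$ to a value in $(7\pi/8,\pi)$ and returns to $0$. So $|\phi|=1$ at eight points, with signs $-,+,-,+,+,-,+,-$. There are two alternants and hence a segment of optimal designs.

**Remark 3.2.** Step (A) also applies to the model $\sum_{j=1}^nc_j/(u+d_j)$ on $[0,\infty)$, with $c_j\neq0$ and distinct $d_j>0$. Its gradient spans $\{q/p^2:\deg q\le2n-1\}$, where $p=\prod(u+d_j)$. Let $\beta>\max d_j$ be the unique root of

$$
\sum_{j=1}^n\arcsin\sqrt{d_j/\beta}=\pi/8,
$$

and put $a_j=0$ and $b_j=2\arcsin\sqrt{d_j/\beta}$. Then (3.5) holds with $G_j=(u+d_j)^2$, $Q=u(u+\beta)$ and $\mu_j=1/\sin^2b_j$. Hence $\cos2\psi$ lies in the span and equioscillates at the points where $\psi=k\pi/2$, $k=0,\dots,2n-1$. For $n=2$, Dette, Melas and Pepelyshev (2004) computed these Chebyshev points numerically. In that case $\beta$ is given by $\beta\sin^2\frac\pi8=d_1+d_2+2\sqrt{d_1d_2}\cos\frac\pi8$.

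## 4. Local $D_1$-optimal designs on restricted design spaces

By Lemmas 2.1 and 2.2, all optimal designs on a given interval have the same smallest and largest support point. Denote these points for $[0,\infty)$ by $u_1^*$ and $u_m^*$. Let $\sigma(t)$ be the smallest support point for $[0,t]$, and let $\tau(s)$ be the largest one for $[s,\infty)$.

**Theorem 4.1.** *On $\mathcal U=[s,t]$ the extreme support points of a local $D_1$-optimal design are*

$$
u_1=\max\{s,\sigma(t)\},\qquad u_m=\min\{t,\tau(s)\}. \tag{4.1}
$$

*The function $\sigma$ is strictly increasing on $(0,u_m^*]$ and equals $u_1^*$ for $t\ge u_m^*$. The function $\tau$ equals $u_m^*$ for $s\le u_1^*$ and is strictly increasing on $[u_1^*,\infty)$. The optimal design is unique if $n=2$ or $\Theta\ge\pi/2$.*

**Proof.** If $s\le\sigma(t)$, the Chebyshev function of $[0,t]$ is also that of $[s,t]$, so $u_1=\sigma(t)$. If $u_1>s$, Lemma 2.1(a),(b) give $-1\le\phi\le0$ on $[0,u_1]$. Then $\phi$ is the Chebyshev function of $[0,t]$, and again $u_1=\sigma(t)$. This proves the first formula, and the same argument on $[u_m,\infty)$ proves the second. The constant parts of $\sigma$ and $\tau$ arise because the Chebyshev function of $[0,\infty)$ serves every interval containing $[u_1^*,u_m^*]$.

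For monotonicity, recall that a polynomial of degree at most $d$ which is alternately nonnegative and nonpositive at $d+2$ increasing points vanishes identically. Let $t<\tilde t\le u_m^*$, and let $\phi$ and $\tilde\phi$ belong to $[0,t]$ and $[0,\tilde t]$. By (4.1) their alternants end at $t$ and $\tilde t$, so $\phi\ne\tilde\phi$. Write $\phi-\tilde\phi=uq/p^2$. Then $(-1)^kq(u_k)\ge0$ on an alternant of $\phi$.

If $\tilde u_1<u_1$, then also $q(\tilde u_1)\ge0$, so $q$ alternates weakly at $2n$ points. If $\tilde u_1=u_1$, this point is a double zero of $q$, and $q/(u-u_1)^2$ alternates weakly at $2n-2$ points. Both cases force $q=0$, a contradiction. Hence $\sigma(\tilde t)>\sigma(t)$. The proof for $\tau$ uses the last point in place of the first.

Uniqueness for $n=2$ follows from Lemma 2.1(d). Now let $\Theta\ge\pi/2$, and mark the objects belonging to $[0,\infty)$ by a star. Lemma 2.2 gives $\ell_x(\phi)\le\ell_x(\phi^*)$ for $x<0$. Therefore

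$$
Q(x)U^2(x)=p^2(x)-x\,\ell_x(\phi)\le Q^*(x)U^*(x)^2\qquad(x<0). \tag{4.2}
$$

By Theorem 3.1(iii), $Q^*(-r^*)\le0$. So both zeros of $Q$ are negative, and Lemma 2.1(d) applies. $\Box$

For $n=2$, Theorem 4.1 contains the three boundary cases of Dette and Kiss (2009). It also settles a point which they leave undecided: if $s>u_1^*$, the endpoint $t$ stays in the support on the nonempty range $u_m^*<t\le\tau(s)$, and no further. In the inverse quadratic model there is an elementary test. Rescale $u$ so that $p=u^2+\gamma u+1$.

**Corollary 4.1.** *Let $n=2$, $0<s<t<\infty$ and*

$$
H(u)=u+\frac1{stu}+\frac{2p^2(u)}{u(u-s)(t-u)} .
$$

*Both endpoints are support points if and only if*

$$
\min_{s<u<t}H(u)\ge\max\Big\{s+\frac1{s^2t},\ t+\frac1{st^2}\Big\}, \tag{4.3}
$$

*and the third support point is then the minimizer of $H$. For $s\ge1/\rho$, the threshold $\tau(s)$ is the largest $t$ satisfying (4.3). For $t\le\rho$, the threshold $\sigma(t)$ is the smallest $s$ satisfying (4.3).*

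**Proof.** The functions $\phi\in\mathcal V$ with $\phi(s)=\phi(t)=-1$ are given by

$$
p^2(1+\phi)=(u-s)(u-t)\big(u^2-\zeta u+1/(st)\big),\qquad\zeta\in\mathbb R .
$$

They satisfy $p^2(1-\phi)=u(u-s)(t-u)(H-\zeta)$. So $\max_{[s,t]}\phi=1$ holds exactly for $\zeta=\min H$. Moreover, $\phi\ge-1$ on $[s,t]$ holds exactly if $u^2-\zeta u+1/(st)$ is nonpositive at $s$ and $t$, which is (4.3). The statements on $\sigma$ and $\tau$ follow from Theorem 4.1. $\Box$

If (4.3) fails, the optimal design is the geometric one, or it is obtained by applying the corollary to $[s,\tau(s)]$ or $[\sigma(t),t]$.

For arbitrary $n$, put $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ and consider sets

$$
E=\overline{\mathbb R}\setminus\big((-\beta,-\alpha)\cup(s',s)\cup(t,t')\big) \tag{4.4}
$$

which contain no zero of $P$, where $0<\alpha<\beta<\infty$, $0\le s'\le s$ and $t\le t'\le\infty$. The last two gaps may be empty. Let $\nu$ be the sum of the harmonic measures of $\overline{\mathbb C}\setminus E$ at $z_1,\dots,z_n$. It is a measure on $E$ of mass $n$.

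**Theorem 4.2.** *Let $\Theta>\pi/2$ and $0\le s<t\le\infty$. Exactly one set (4.4) satisfies*

$$
\begin{aligned}
&\nu([-\alpha,0])=\nu((-\infty,-\beta])=\tfrac14,\\
&\nu([0,s])\le\tfrac14,\quad\text{with equality if } s'<s,\\
&\nu([t,\infty))\le\tfrac14,\quad\text{with equality if } t'>t.
\end{aligned} \tag{4.5}
$$

*The local $D_1$-optimal design on $[s,t]$ has the weights in (3.3), and its support points are the points of $[s,t]$ with*

$$
\nu([0,u_k])=\frac{2k-1}4,\qquad k=1,\dots,2n-1. \tag{4.6}
$$

**Proof.** For a set (4.4), let $h$ be twice the sum of the Green functions of $\overline{\mathbb C}\setminus E$ with poles $z_1,\dots,z_n$. Then $h(\bar z)=h(z)$. Harmonic measure on $E$ has a density, equal to $1/(2\pi)$ times the sum of the two one-sided normal derivatives of the Green function. Hence $\nu$ has the density $(2\pi)^{-1}\partial_yh(u+i0)$, which is positive at the finite interior points of $E$. Let $N(u)$ be the $\nu$-mass of the arc of $\overline{\mathbb R}$ which runs from $-\alpha$ to $u$ in the positive direction.

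**(A)** We first construct $E$ from the Chebyshev function $\phi$ of $[s,t]$. By Lemma 2.1(b), $\phi$ has degree exactly $2n$. By (4.2) and $Q^*(-r^*)<0$, we have $Q=(u+\alpha)(u+\beta)$ with $0<\alpha<\beta$. The polynomials in Lemma 2.1(b) and (c) add up to $2p^2$, and the first is positive on the negative axis. So $Q<0$ at every real zero of $p$, and all real poles lie in $(-\beta,-\alpha)$.

Consider the $2n$ arcs

$$
[-\alpha,u_1'],\quad[u_1,u_2],\ \dots,\ [u_{m-1},u_m],\quad[u_m',\infty]\cup(-\infty,-\beta].
$$

They contain no poles. The function $\phi$ takes the values $1$ and $-1$ at the two ends of each arc, and by Lemma 2.1 it takes them nowhere else. Since its degree is $2n$, it maps each arc bijectively onto $[-1,1]$, and the union of the arcs is $E=\phi^{-1}([-1,1])$. This set has the form (4.4).

The function $\log|\phi+\sqrt{\phi^2-1}|$, with the branch making it nonnegative, vanishes on $E$. Off $E$ it is harmonic except for the same logarithmic singularities as $h$. So it equals $h$, and the density of $\nu$ is $|\phi'|/(2\pi\sqrt{1-\phi^2})$. Consequently each arc has mass $1/2$, and $\phi=\cos2\pi N$ on $E$. The zeros $0$ and $\infty$ of $\phi$ lie in the first and the last arc, respectively. This gives (4.5) and (4.6), and the design follows from Lemma 2.2.

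**(B)** Now let $E$ be any set (4.4) satisfying (4.5). On the gaps $(s',s)$, $(t,t')$ and $(-\beta,-\alpha)$, if nonempty, $N$ equals $\frac12$, $n-\frac12$ and $n$.

In the upper half plane write $h=\log|B|$, where $B$ is meromorphic, has no zeros, and has the same poles as $p^{-2}$. As a map into the Riemann sphere, $B$ extends continuously to $\overline{\mathbb R}$. At an endpoint $e$ of $E$ this follows by reflection in the local variable $\sqrt{z-e}$. By the Cauchy–Riemann equations, $\arg B$ has derivative $-2\pi N'$ along $E$. On each gap it is constant modulo $2\pi$, because $\partial_yh=0$ there and real poles have even order. We can therefore normalize $B$ so that $B=e^{h-2\pi iN}$ on $\overline{\mathbb R}$.

It follows that $\tilde\phi=(B+B^{-1})/2$ is real on $\overline{\mathbb R}$, apart from its poles. By the reflection principle it is a rational function with denominator $p^2$. It equals $\cos2\pi N$ on $E$, and off $E$ it avoids $[-1,1]$ because $h>0$. By (4.5), $\tilde\phi(0)=\tilde\phi(\infty)=0$, so $\tilde\phi\in\mathcal V$. Also $[s,t]\subset E$, $N(s)\le\frac12$ and $N(t)\ge n-\frac12$. Hence $\tilde\phi$ is the Chebyshev function of $[s,t]$, and $E$ is the set found in (A). $\Box$

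## 5. Further discussion

Table 5.1 shows three designs. The first two come from Corollary 3.1. The third denominator cannot be made palindromic by rescaling, and (3.1) gives $r\approx1.601$ and $\kappa\approx32.18$. As (3.4) requires, its first, third and fifth support points have product $4$.

| $P(u)$ | Points | Weights |
|---|---|---|
| $(u+1)^2$ | 0.1329, 1, 7.524 | 0.1001, 0.1464, 0.7534 |
| $(u+1)^3$ | 0.0545, 0.3178, 1, 3.146, 18.34 | 0.0400, 0.0402, 0.0595, 0.1265, 0.7338 |
| $(u+1)^2(u+4)$ | 0.0791, 0.4758, 1.574, 5.252, 32.13 | 0.0365, 0.0381, 0.0590, 0.1281, 0.7383 |

**Table 5.1.** *Local $D_1$-optimal designs for model (1.1) on $[0,\infty)$, rounded.*

In the lactation example of Dette and Kiss (2009), $n=2$ and $(\theta_0,\theta_1,\theta_2)=(0.0002865,\,0.0002117,\,0.0000301)$. The geometric design has the points $0.389$, $3.085$ and $24.45$. On $[1,14]$, Corollary 4.1 reproduces their numerical support $\{1,\,3.356,\,14\}$. It also gives $\tau(1)\approx26.1$. So if observation starts at time 1, the end of the study remains an optimal observation time until about 26.1, beyond the largest geometric point.

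Some questions are not settled here. For even $n\ge4$ and $\Theta\le\pi/2$, restricted design spaces are covered by Theorem 4.1 but not by Theorem 4.2. The $D$- and $E$-criteria are not treated. Nelder's models $u/P(u)$ with $n\ge3$ have a multiple zero at infinity and do not belong to the class (1.1).
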